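\documentclass[12pt]{amsart}
\usepackage{times,amssymb}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mf}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mk}[1]{\mathfrak{#1}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\End}{End}

\begin{document}

\title[The number of products of exponentials]{Products of exponentials take polynomially \\ or exponentially many values}
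\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given complex square matrices $A$ and $B$, we count the different matrices obtained by multiplying $n$ factors $e^{A/n}$ and $n$ factors $e^{B/n}$ in all possible orders. If $A$ and $B$ generate a nilpotent Lie algebra, this number has the order of an explicit power of $n$. Otherwise it grows exponentially. It is $4^{n - o(n)}$ for all $2 \times 2$ matrices without a common eigenvector, and for an explicit non-empty Zariski open set of pairs in each higher dimension. The proofs use sums of roots of unity, singular values, and heights of algebraic numbers.
\end{abstract}

\maketitle

\section{Introduction.}

The order of factors matters. For complex $d \times d$ matrices $A$ and $B$, there are $\binom{2n}{n}$ ways to multiply $n$ copies of $e^{A/n}$ and $n$ copies of $e^{B/n}$. Alternating them gives the Lie-Trotter approximation to $e^{A+B}$, and most other orders approximate the same matrix.

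\begin{Thm*}[Anshelevich-Pritchett]
As $n \to \infty$, all but a vanishing fraction of the orders give a product within $\sqrt{(\ln n)/n}$ of $e^{A+B}$.
\end{Thm*}

See \cite{AP} for the proof, and \cite{AN} for an extension to triangular arrays. So the products crowd together. In this article we ask how many of them are actually \emph{different}.

\begin{Defn}
The \emph{value} of a word $w$ in the letters $A$ and $B$ is the matrix $F(w)$ obtained by replacing these letters with $a = e^{A/n}$ and $b = e^{B/n}$. Let $\mc{W}_n$ consist of the words in which each letter occurs $n$ times, and let $N_n$ be the number of matrices in $F(\mc{W}_n)$.
\end{Defn}

If $A$ and $B$ commute, $N_n = 1$. If $[A,B]$ is non-zero and commutes with both, $F(w)$ records the area under the lattice path of $w$, and $N_n = n^2 + 1$. For the matrix units $A = E_{12}$ and $B = E_{11}$, the formula in the appendix of \cite{AP} and the transcendence of $e$ give $N_n = \binom{2n}{n}$. By analyticity, so do almost all pairs when $d \geq 2$. This says nothing about a given pair, such as $E_{12}$ and $E_{21}$, whose products may coincide for arithmetic reasons. Our first result holds for every pair.

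\begin{Thm}
\label{Thm:Dichotomy}
Let $\mk{g}$ be the complex Lie algebra generated by $A$ and $B$.
\begin{enumerate}
\item[(a)]
If $\mk{g}$ is nilpotent, then $N_n / n^D$ is bounded above and below by positive constants. Here
\[
D = \sum_{k \geq 2} k \dim_{\mf{Q}} (\mk{q}_k / \mk{q}_{k+1}),
\]
and $\mk{q}_k$ is the rational span of the iterated commutators of $A$ and $B$ with at least $k$ letters.
\item[(b)]
Otherwise, there is $c = c(A,B) > 0$ such that $N_n \geq e^{c n}$ for all large $n$.
\end{enumerate}
\end{Thm}

The largest conceivable base of the exponential is $4$. There is an obvious obstruction to attaining it.

\begin{Defn}
The pair $A, B$ \emph{satisfies an identity} if two different words in some $\mc{W}_m$ give the same product of the factors $e^{tA}$, $e^{tB}$ for every $t \in \mf{C}$.
\end{Defn}

\begin{Thm}
\label{Thm:Four}
Suppose $d \geq 2$ and $\mk{g}$ contains the algebra $\mk{sl}_d$ of all traceless matrices. Then
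\[
\lim_{n \to \infty} N_n^{1/n} = 4
\]
if and only if the pair $A, B$ satisfies no identity.
\end{Thm}

\begin{Cor}
\label{Cor:Explicit}
We have $N_n = 4^{n - o(n)}$ for any two $2 \times 2$ matrices without a common eigenvector. For any $d \geq 2$, the same holds if $\mk{g} \supseteq \mk{sl}_d$ and no eigenvector of either matrix lies in a proper invariant subspace of the other. These conditions define a non-empty Zariski open set of pairs.
\end{Cor}

Theorem~\ref{Thm:Dichotomy} resembles the alternative of Milnor, Wolf, and Tits \cite{Tits} between polynomial and exponential growth of a linear group. However, our group $\langle a, b \rangle$ changes with $n$, so we need uniform estimates. For non-solvable $\mk{g}$, part (b) follows quickly from Breuillard's uniform Tits alternative \cite{Br-Tits}, with an unspecified base. For solvable groups, a uniform growth bound would imply Lehmer's conjecture \cite{Br-Solvable}, and the bounds in terms of Mahler measure from \cite{BV} give nothing at roots of unity. In fact part (b) covers pairs for which \emph{each} of the groups $\langle a, b \rangle$ has polynomial growth. To handle them, we show that the $m$'th roots of unity always have exponentially many subset sums, even when the dimension $\varphi(m)$ of their rational span is $o(m)$.

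The closest relative of Theorem~\ref{Thm:Four} is the work of Fujiwara and Sela \cite{FS}, who proved that growth rates of generating sets of a fixed hyperbolic group converge to that of the limit group. We borrow their idea of joining words by short separators. Our groups vary, need not be discrete, and may have higher rank, so we use arithmetic in place of hyperbolic geometry.

\section{Words and commutators.}

Throughout, $n$ is large. The positive constants $c$ and $C$, and those implied in $O(\cdot)$, depend only on $A$ and $B$ and may change from line to line. Words contain no inverses.

\begin{Lemma}
\label{Lemma:Pad}
If some words, each containing each letter at most $n$ times, take $M$ different values, then $N_n \geq M/(n+1)^2$.
\end{Lemma}

\begin{proof}
At least $M/(n+1)^2$ of the values come from words with the same letter counts. A common suffix completes these words to elements of $\mc{W}_n$.
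\end{proof}

\begin{Prop}
\label{Prop:Nilpotent}
If $\mk{g}$ is nilpotent, then $c n^D \leq N_n \leq C n^D$.
\end{Prop}

\begin{proof}
The Baker-Campbell-Hausdorff product $\ast$ makes $\mk{q}_1$ a group. Let $Z(w)$ be the $\ast$-product of the elements $A/n$, $B/n$ in the order given by $w$, so that $F(w) = e^{Z(w)}$. By Lie's theorem, $\mk{q}_2$ consists of nilpotent matrices. So the exponential is injective on each coset of $\mk{q}_2$, and $N_n$ is the size of $Z(\mc{W}_n)$. Choose a basis of $\mk{q}_2$ consisting of commutators
\[
X_i = [ \cdots [[A, B], Y_3], \ldots, Y_{k_i}], \qquad Y_j \in \set{A, B},
\]
such that those with $k_i \geq k$ span $\mk{q}_k$.

For $w \in \mc{W}_n$, the coefficients of degree $k$ in the formal product of the series $e^A$, $e^B$ along $w$ have bounded denominators and size $O(n^k)$. The same is then true of its logarithm. Rescaling by $1/n$, we see that the coefficient of $X_i$ in $Z(w) - A - B$ is bounded, and is an integer multiple of $1/(Q n^{k_i})$ for a fixed integer $Q$. This gives the upper bound.

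For the lower bound, call two words $u, v$ a \emph{switch} for $Y \in \mk{q}_k$, $k \geq 2$, if they have the same letter counts and $Z(u) \ast Z(v)^{-1} \in Y + \mk{q}_{k+1}$. Thus $A^{t_1} B^{t_2}$, $B^{t_2} A^{t_1}$ is a switch for $t_1 t_2 [A,B]/n^2$. If $u, v$ is a switch for $Y$ and $x$ is any word, then
\[
u x v v u, \quad v x u u v
\]
is a switch for $[Y, Z(x)] \in \mk{q}_{k+1}$. Indeed, we may assume $Z(u) = Y \ast Z(v)$. Modulo $\mk{q}_{k+2}$, the group $\mk{q}_k$ is abelian, and moving $Y$ to the left past a prefix $p$ turns it into $Y + [Z(p), Y]$. The prefixes are the empty word and $vxvv$ in the first word, and $vx$ and $vxv$ in the second. The difference is $-[Z(x), Y]$.

So for $k = k_i$ and positive integers $t_1, \ldots, t_k$, there is a switch for $t_1 \cdots t_k X_i / n^k$ of length $O(t_1 + \ldots + t_k)$. In particular there is one for $2^j X_i / n^k$ of length $O(2^{j/k})$. Concatenate one of the two words from each of these switches, over all $i$ and all $j \geq 0$ with $2^j \leq (\eps n)^{k_i}$. The total length is $O(\eps n)$, so for a small fixed $\eps$ a common suffix puts all such words in $\mc{W}_n$. There are at least $(\eps n)^D$ choices. Given two of them, let $k$ be the least $k_i$ at which they differ. Modulo $\mk{q}_{k+1}$, the subgroup $\mk{q}_k$ is central, so the two products differ by a combination of the $X_i$ with $k_i = k$. It is non-zero by uniqueness of binary expansions.
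\end{proof}

\begin{Remark}
The exponent $D$ is that of Bass and Guivarc'h \cite{Bass}, without the term $k = 1$, since the letter counts are fixed. Switches are a variant of the words in Mal'cev's semigroup laws for nilpotent groups.
\end{Remark}

\begin{Lemma}
\label{Lemma:Identities}
\
\begin{enumerate}
\item[(a)]
If $A, B$ satisfy an identity, then $\limsup N_n^{1/n} < 4$.
\item[(b)]
Suppose $A, B$ are traceless, do not commute, and satisfy no identity. Then any two fixed different words have non-proportional values for all large $n$.
\item[(c)]
If $d \geq 2$ and no eigenvector of either matrix lies in a proper invariant subspace of the other, then $A, B$ satisfy no identity.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), let $u \in \mc{W}_m$ be the alphabetically later word in the identity. The alphabetically first word in $\mc{W}_n$ with a given value does not contain the block $u$. So $N_n \leq 4^m (4^m - 1)^{n/m}$.

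For (b), both values have determinant $1$ and tend to $I$, so for large $n$ they are proportional only if they are equal. If this happens for infinitely many $n$, the two products of $e^{tA}$, $e^{tB}$ agree for all $t$. Differentiating at $t = 0$ shows that the letter counts agree. Adding a common suffix, we get an identity.

For (c), all eigenspaces of $A$ are lines, since they meet an invariant hyperplane of $B$ only at zero. Let $t \to \infty$ along a generic ray in $\mf{C}$. By the Jordan form, a scalar multiple of $e^{tA}$ tends to a rank one matrix $P$ commuting with $A$. Define $Q$ in the same way from $B$. By hypothesis $PQ \neq 0$, $QP \neq 0$, and the images of $P$ and $Q$ differ. After cancelling a common prefix, an identity would equate a word beginning with $A$ and a word beginning with $B$. Up to scalars, their products tend to non-zero matrices $PQP \cdots$ and $QPQ \cdots$, which have different images.
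\end{proof}

\section{Sums of roots of unity.}

Denote by $\Sigma_m$ the number of different sums of subsets of the $m$'th roots of unity. Linear independence gives only $\Sigma_m \geq 2^{\varphi(m)}$.

\begin{Prop}
\label{Prop:Roots}
There is an absolute constant $c > 0$ such that $\Sigma_m \geq e^{cm}$ for all $m$.
\end{Prop}

\begin{proof}
Write $\zeta_m = e^{2 \pi i/m}$, and let $m_0$ be the product of the primes dividing $m$. The powers $\zeta_m^j$, $0 \leq j < m/m_0$, are independent over $\mf{Q}(\zeta_{m_0})$, so $\Sigma_m = \Sigma_{m_0}^{m/m_0}$. Also $\Sigma_m \geq \Sigma_{m'}$ if $m'$ divides $m$. So it suffices to prove $\Sigma_m \geq e^{m/3}$ when $m$ is a product of primes $p_1 < \ldots < p_r$, all exceeding a large absolute constant $p_0$.

Let $\Lambda \subset \mf{Z}^m$ be the lattice of integer relations among the roots. Two subsets with the same sum differ by a vector in $\Lambda$ of squared length at most $m$. Therefore
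\[
\frac{2^m}{\Sigma_m} \leq e^{m/4} \sum_{x \in \Lambda} e^{-\abs{x}^2/4}.
\]
Take a basis of $\Lambda$, and let $g$ run over the lengths of its Gram-Schmidt vectors. Sum over the coordinates of $x$ one at a time, starting with the first. Since for any real $y$,
\[
\sum_{k \in \mf{Z}} e^{-g^2 (k + y)^2/4} \leq 1 + \frac{2 \sqrt{\pi}}{g} \leq e^{4/g},
\]
we obtain
\begin{equation}
\label{Eq:Gaussian}
\ln \Sigma_m \geq \left( \ln 2 - \frac{1}{4} \right) m - 4 \sum \frac{1}{g}.
\end{equation}

To choose the basis, we use the classical tensor product description of $\Lambda$, see \cite{LL}. In $\mf{Z}^p$, let $f_0 = (1, \ldots, 1)$, and let $f_1, \ldots, f_{p-1}$ be the first $p - 1$ standard vectors. Their Gram-Schmidt vectors $f_j^\ast$ have squared lengths $p$ for $j = 0$, and $k/(k+1)$ for $j = p - k \geq 1$. Identify $\mf{Z}^m$ with $\bigotimes \mf{Z}^{p_i}$. Since $\mf{Z}[\zeta_m] = \bigotimes \mf{Z}[\zeta_{p_i}]$ and $\mf{Z}[\zeta_p] = \mf{Z}^p / \mf{Z} f_0$, the vectors
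\[
f_{j_1} \otimes \cdots \otimes f_{j_{i-1}} \otimes f_0 \otimes e, \qquad 1 \leq i \leq r, \quad j_1, \ldots, j_{i-1} \geq 1,
\]
where $e$ runs over the standard basis of the remaining factors, form a basis of $\Lambda$. Order them first by $i$ and then lexicographically. Replacing each $f_j$ by $f_j^\ast$ changes each vector by a combination of earlier ones, and makes the vectors orthogonal. So this replacement produces the Gram-Schmidt vectors.

Applying $e^x \leq 1 + x + x^2$ to $x = \frac{1}{2} \ln(1 + 1/k) \leq \frac{1}{2k}$,
\[
\sum_{k=1}^{p-1} \sqrt{1 + \frac{1}{k}} \leq p - 1 + \frac{\ln p}{2} + \frac{\pi^2}{24} \leq p \left( 1 + \frac{\ln p - 1}{2p} \right).
\]
Recall Mertens' estimates over primes, $\sum_{q < p} (\ln q)/q = \ln p + O(1)$ and $\sum_{q < p} 1/q = \ln \ln p + O(1)$. Extending the product below to all odd primes less than $p_i$, they give
\[
\frac{1}{m} \sum \frac{1}{g}
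\leq \sum_{i=1}^r p_i^{-3/2} \prod_{j < i} \left( 1 + \frac{\ln p_j - 1}{2 p_j} \right)
\leq C \sum_{\text{primes } p > p_0} \frac{1}{p \sqrt{\ln p}},
\]
with $C$ absolute. The last series converges, so the bound is below $1/40$ for large $p_0$. Now \eqref{Eq:Gaussian} gives $\ln \Sigma_m \geq m/3$.
\end{proof}

We will also need heights; see \cite{BG} for the following facts. Let $\mf{K}$ be a number field. For each place $\nu$ of $\mf{K}$, let $\abs{\cdot}_\nu$ extend the usual or the $p$-adic absolute value on $\mf{Q}$. Denote
\[
\int f = \sum_\nu \frac{[\mf{K}_\nu : \mf{Q}_\nu]}{[\mf{K} : \mf{Q}]} f(\nu), \qquad h(x) = \int \ln^+ \abs{x}_\nu.
\]
The height $h(x)$ does not depend on the field containing $x$. For non-zero numbers, $h(xy) \leq h(x) + h(y)$ and $h(x^k) = \abs{k} h(x)$, and $h$ vanishes exactly on roots of unity. In a fixed number field, positive heights are bounded away from zero, by Northcott's theorem.

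\begin{Prop}
\label{Prop:Solvable}
If $\mk{g}$ is solvable but not nilpotent, then $N_n \geq e^{cn}$.
\end{Prop}

\begin{proof}
The ideal $\mk{n} = [\mk{g}, \mk{g}]$ is nilpotent. The operators $\ad A$ and $\ad B$ commute on $\mk{n}/[\mk{n}, \mk{n}]$, and are not both nilpotent there, for otherwise $\mk{g}$ would be nilpotent by Engel's theorem. So this module has a one-dimensional quotient with a non-zero action. Thus $\mk{g}$ has a quotient whose derived algebra is a non-central line. Dividing by the center, we get the two-dimensional non-abelian Lie algebra. Equal values $F(w)$ induce equal automorphisms of this quotient. So, passing to its adjoint representation, we may assume that $A$ and $B$ are non-commuting $2 \times 2$ matrices with zero second row.

Choose $x$ to be the empty word or the letter $A$ so that the $(1,1)$ entries of the letters of $ABx$ have a non-zero sum $\omega$. With $\theta = e^{\omega/n}$,
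\[
F(ABx) = \begin{pmatrix} \theta & y \\ 0 & 1 \end{pmatrix}, \qquad F(BAx) = \begin{pmatrix} \theta & y' \\ 0 & 1 \end{pmatrix},
\]
where $y \neq y'$ because $ab \neq ba$ for large $n$. The products of $k = \lfloor n/2 \rfloor$ such blocks take as many values as the sums $\sum_{j=0}^{k-1} \eps_j \theta^j$ with $\eps_j \in \set{0,1}$. Call this number $M$. By Lemma~\ref{Lemma:Pad}, it suffices to show that $M \geq e^{cn}$.

If $e^\omega$ is transcendental, $M = 2^k$. Suppose it is algebraic but not a root of unity, and let $\theta$ have degree $\delta$ over the fixed field $\mf{Q}(e^\omega)$. The conjugates of $\theta$ over this field differ from it by roots of unity, so its norm has height $\delta h(e^\omega)/n > 0$. Hence $\delta \geq cn$, and $M \geq 2^{\min(k, \delta)}$.

Finally, if $\omega$ is a non-zero rational multiple of $2 \pi i$, then $\theta$ is a root of unity of order $m$, with $cn \leq m \leq Cn$. The $m$'th roots of unity are covered by $\lceil m/k \rceil \leq C$ rotations of $\set{1, \theta, \ldots, \theta^{k-1}}$. So $\Sigma_m \leq M^C$, and Proposition~\ref{Prop:Roots} applies.
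\end{proof}

\section{Height estimates.}
\label{Sec:Heights}

For non-solvable $\mk{g}$ we will use the following classical fact, see 3.6 and 10.11 in \cite{Wehrfritz}.

\begin{Thm*}[Mal'cev-Platonov]
There is a positive integer $J = J(d)$ such that in any virtually solvable subgroup of $GL_d(\mf{C})$, the $J$'th powers of all elements are simultaneously triangularizable.
\end{Thm*}

Note that for large $n$, $A$ is a polynomial in $a^J$, and $B$ is a polynomial in $b^J$.

In this section we assume that $d \geq 2$, and that $A$ and $B$ are traceless, generate $\mk{sl}_d$, and satisfy no identity. We use the same symbol for a word and its value.

\begin{Lemma}
\label{Lemma:Spacers}
There are constants $r$ and $C_0$ with the following property. For an integer $1 \leq R \leq \sqrt{n}$, let
\[
\mc{T}_R = \set{A^{k_1} B^{k_2} \cdots A^{k_{r-1}} B^{k_r} : 1 \leq k_i \leq R}.
\]
Let $(\pi, V)$ be the adjoint representation of $SL_d$, or the exterior power $\wedge^k$ for some $1 \leq k < d$. Then the image under $\pi$ of any subset of $\mc{T}_R$ of proportion greater than $C_0/R$ spans $\End(V)$.
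\end{Lemma}

\begin{proof}
Let $\phi$ be a non-zero linear functional on $\End(V)$. Since $\pi$ is irreducible, $d\pi(A)$ and $d\pi(B)$ generate the algebra $\End(V)$, by Burnside's theorem. So for a large even $r$, independent of $\phi$, the function
\[
f(t_1, \ldots, t_r) = \phi \left( \pi \left( e^{t_1 A} e^{t_2 B} \cdots e^{t_r B} \right) \right)
\]
has a non-zero Taylor coefficient. In each variable, $f$ solves a fixed linear differential equation with constant coefficients, of order $p = \dim V$. For some $\eps > 0$, every non-zero solution has fewer than $p$ zeros in $[0, \eps]$: otherwise a limit of normalized solutions would have a zero of order $p$. Choose $k_1, \ldots, k_r$ at random in turn, and substitute $t_i = k_i/n \in [0, \eps]$. Each substitution makes a non-zero function vanish identically with probability less than $p/R$. So $\phi \circ \pi$ vanishes on a proportion at most $rp/R$ of $\mc{T}_R$.
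\end{proof}

Fix an integer $\ell_1$, and let $n$ be large in terms of it. From now on we use only three properties of $a, b \in SL_d(\mf{C})$.
\begin{itemize}
\item[(P1)] Different words of length at most $\ell_1^2$ have non-proportional values.
\item[(P2)] The conclusion of Lemma~\ref{Lemma:Spacers} holds.
\item[(P3)] $a^J$ and $b^J$ generate the full matrix algebra. In particular, $\langle a, b \rangle$ is not virtually solvable.
\end{itemize}
Here (P1) is Lemma~\ref{Lemma:Identities}(b). For the given $n$, these properties follow from the non-vanishing of finitely many minors. By the Nullstellensatz, the ring generated over $\mf{Q}$ by the entries of $a, b$ and the inverses of these minors has a homomorphism to $\Qbar$. Applying it preserves (P1)--(P3), and cannot increase the number of values of a set of words. So we may assume that $a$ and $b$ have algebraic entries. No constant below depends on $\ell_1$, on $n$, or on this homomorphism.

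Let $\mf{K}$ be a number field containing all the numbers which occur. Give $\mf{K}_\nu^d$ the Euclidean norm if $\nu$ is archimedean, and the maximum norm otherwise, and let $\norm{\cdot}_\nu$ be the operator norm. Put $\iota_\nu = 1$ in the first case and $\iota_\nu = 0$ in the second. Denote
\[
h(g) = \int \ln^+ \norm{g}_\nu, \qquad H_\nu = \iota_\nu + \ln \norm{a}_\nu + \ln \norm{b}_\nu, \qquad H = \int H_\nu \geq 1.
\]
We have no control over $H$ or the degree of $\mf{K}$, so all estimates will be made in units of $H$. This is possible because of the following result from \cite{Br-Height}.

\begin{Thm*}[Breuillard's height gap]
There is $\eps_d > 0$ such that, whenever a finite set $S \subset GL_d(\Qbar)$ containing $I$ generates a group which is not virtually solvable,
\[
\int \max_{g \in S^m} \ln^+ \norm{g}_\nu \geq \eps_d \, m \quad \text{for all } m \geq 1.
\]
\end{Thm*}

(It is usually stated for the limit as $m \to \infty$, which is equivalent by subadditivity.) The next lemma is also essentially from \cite{Br-Height}; we derive the form we need.

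\begin{Lemma}
\label{Lemma:Eigenvalue}
After a simultaneous conjugation of $a$ and $b$, there are a word $z$ of length at most $C$, a non-zero traceless matrix $X$, and a number $\lambda$ such that
\[
z X z^{-1} = \lambda X, \qquad h(X) \leq C H, \qquad h(\lambda) \geq c H.
\]
\end{Lemma}

\begin{proof}
Recall that a bounded number of field operations, and of choices of a root of a polynomial of bounded degree, turns numbers of height at most $\eta$ into numbers of height $O(1 + \eta)$.

Let $\eta_m$ be the largest height of an eigenvalue of a word of length at most $m$. Choose a basis $w_1, \ldots, w_{d^2}$ of the matrix algebra consisting of words of length less than $d^2$. The trace form is non-degenerate. So in this basis, left multiplications by $a$ and $b$ have entries computed by Cramer's rule from traces of words of length at most $2d^2$. Their heights are $O(1 + \eta_{2d^2})$. A left ideal which is not minimal has a non-scalar endomorphism commuting with both multiplications. One is found by solving linear equations, and its eigenspaces are smaller left ideals. Starting from the whole algebra, in fewer than $d$ such steps we reach a minimal left ideal, which is a copy of $\Qbar^d$. So after a conjugation,
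\begin{equation}
\label{Eq:H-eta}
H \leq C (1 + \eta_{2d^2}).
\end{equation}

Any matrix $g$ equals $\sum_i \tr(g w_i) w_i^\ast$, where the dual basis satisfies $h(w_i^\ast) = O(H)$. Bounding the traces by eigenvalues at each place, the height gap for $S = \set{I, a, b}$ gives
\[
\eps_d \, m \leq 2^{m+1} d^3 \eta_{m + d^2} + C_1 (1 + \eta_{2d^2}),
\]
with $C_1$ independent of $m$. Fix $m \geq d^2$ with $\eps_d \, m \geq 2 C_1$. Then $\eta_{m + d^2} \geq c$, and so $\eta_{m + d^2} \geq cH$ by \eqref{Eq:H-eta}.

Let $\mu$ be an eigenvalue of this height, of a word $z$ of length at most $m + d^2$. Since $\det z = 1$, the number $\mu^d$ is the product of the ratios $\mu/\mu'$ over all eigenvalues $\mu'$ of $z$. So one such ratio $\lambda$ has height at least $cH$. Take for $X$ the product of a right eigenvector for $\mu$ and a left eigenvector for $\mu'$, both of height $O(H)$. It is traceless since $\lambda \neq 1$.
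\end{proof}

We fix this conjugation. For any matrix $g$ we have $\tr(X z^{-m} g z^m) = \lambda^m \tr(X g)$. Taking heights,
\begin{equation}
\label{Eq:Gap}
\tr(Xg) \neq 0 \quad \Longrightarrow \quad h(g) + h(z^{-m} g z^m) \geq (cm - C) H.
\end{equation}

At each place, a matrix can be made diagonal by multiplying it on both sides by isometries. This is the singular value decomposition, or the Smith normal form. The absolute values $\sigma_1 \geq \sigma_2 \geq \ldots$ of the diagonal entries are its singular values. In both cases $\norm{\wedge^k g}_\nu = \sigma_1 \cdots \sigma_k$, and $\sigma_j$ is the distance from $g$ to the matrices of rank less than $j$.

\begin{Defn}
The \emph{profile} of $g \in SL_d(\mf{K})$ is the function
\[
\kappa(g) : (\nu, k) \mapsto \ln \norm{\wedge^k g}_\nu, \qquad 1 \leq k < d.
\]
For such functions, let $\norm{f}_1 = \sum_k \int \abs{f(\cdot, k)}$. The \emph{defect} of a factorization is
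\[
\Delta(g_1, \ldots, g_p) = \kappa(g_1) + \ldots + \kappa(g_p) - \kappa(g_1 \cdots g_p).
\]
\end{Defn}

By sub-multiplicativity, the defect is non-negative, and does not increase if we merge neighboring factors or delete a factor at either end. For a word $g$ of length at most $L$, we have $0 \leq \kappa(g^{\pm 1}) \leq d L H_\nu$.

The idea of inserting a short word to prevent cancellation goes back to \cite{AMS}. We need it to work at most places at once.

\begin{Lemma}
\label{Lemma:Defect}
Let $\gamma = 1/(4^d r + 2)$, $1 \leq L \leq 2n$, and $R = \lceil L^\gamma \rceil$. Let $g$ be any word, and $g'$ a word of length at most $L$. Then for a uniformly random $s \in \mc{T}_R$,
\[
\mf{E} \norm{\Delta(g, s, g')}_1 \leq C L^{1 - \gamma} H.
\]
\end{Lemma}

\begin{proof}
Fix $k$, and let $\pi = \wedge^k$, acting on $V$. There are at most $R^{4^d r}$ ordered bases of $\End(V)$ contained in $\pi(\mc{T}_R)$. The determinant $\delta$ of each, relative to the matrix units, has height $O(RH)$. Put $T_\nu = \sum \ln^+ \abs{1/\delta}_\nu$, summing over these bases. Since $h(1/\delta) = h(\delta)$,
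\[
\int T_\nu \leq C R^{4^d r + 1} H \leq C L^{1 - \gamma} H.
\]

Now fix $\nu$. Diagonalizing $\pi(g)$ and $\pi(g')$ by isometries, we find a linear functional $\phi$, equal to $1$ on some matrix of norm $1$, such that
\[
\norm{\pi(g) Y \pi(g')}_\nu \geq \norm{\pi(g)}_\nu \norm{\pi(g')}_\nu \abs{\phi(Y)}_\nu \quad \text{for all } Y.
\]
Expand that matrix of norm $1$ in one of our bases by Cramer's rule. We see that the basis contains an element with
\[
\ln \abs{\phi(\pi(s))}_\nu \geq - T_\nu - C R H_\nu.
\]
So the words $s$ violating this inequality do not span, and by (P2) their proportion is at most $C_0/R$. For the other words, the defect at $(\nu, k)$ is at most $T_\nu + C R H_\nu$. For every $s$, it is at most $\kappa(s) + \kappa(g') + \kappa((s g')^{-1}) \leq C L H_\nu$. Thus its expectation is at most $T_\nu + C (R + L/R) H_\nu$. It remains to integrate and sum over $k$.
\end{proof}

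Next, in a factorization with small defect, the product and the profile of the first factor nearly determine that factor. This is an elementary relative of the higher rank Morse lemma \cite{KLP}.

\begin{Lemma}
\label{Lemma:Rigid}
If $g y = g' y'$ in $SL_d(\mf{K})$, then
\[
h(g^{-1} g') \leq C \Bigl( 1 + \norm{\kappa(g) - \kappa(g')}_1 + \norm{\Delta(g, y)}_1 + \norm{\Delta(g', y')}_1 \Bigr).
\]
\end{Lemma}

\begin{proof}
Fix $\nu$, and let $\delta$ and $\delta'$ be the maxima over $k$ of the two defects. Multiplying $g, g'$ on the left by one isometry, and $y, y'$ on the right by another, we may assume that $x = g y$ is diagonal, with entries of non-increasing absolute value. Let $g_{(i)}$ consist of the rows $i, \ldots, d$ of $g = x y^{-1}$. All determinants have absolute value $1$, so the product of the singular values of $g_{(i)}$ is at most
\[
\sigma_i(x) \cdots \sigma_d(x) \norm{\wedge^{d - i + 1} y^{-1}}_\nu
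= \frac{\norm{\wedge^{i-1} y}_\nu}{\norm{\wedge^{i-1} x}_\nu}
\leq e^{\delta} \sigma_i(g) \cdots \sigma_d(g).
\]
On the other hand, erasing $i - 1$ rows is a perturbation of rank $i - 1$, so $\sigma_j(g_{(i)}) \geq \sigma_{i + j - 1}(g)$. Using this for $j \geq 2$, we get $\sigma_1(g_{(i)}) \leq e^\delta \sigma_i(g)$.

Thus $g = S U$, where $S$ is diagonal with $\abs{S_{ii}}_\nu = \sigma_i(g)$, the rows of $U$ have norm at most $e^\delta$, and $\abs{\det U}_\nu = 1$. By Hadamard's inequality, the entries of $U^{-1}$ are bounded by $e^{(d-1) \delta}$. Similarly $g' = S' U'$. Since $g^{-1} g' = U^{-1} S^{-1} S' U'$,
\[
\ln \norm{g^{-1} g'}_\nu \leq (d-1) \delta + \delta' + 2 \max_k \abs{\kappa(g) - \kappa(g')}(\nu, k) + C \iota_\nu.
\]
Now integrate over $\nu$.
\end{proof}

\section{The main results.}

We first combine the estimates above, in the setting of Section~\ref{Sec:Heights}. Let $\beta = \gamma/10$.

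\begin{Defn}
A set of words is \emph{$\ell$-regular} if the words have length at most $\ell$, their values are pairwise non-proportional, and $\norm{\kappa(u) - \kappa(u')}_1 \leq \ell^{1 - \beta} H$ for any two of them. Let $G(\ell)$ be the largest size of such a set.
\end{Defn}

\begin{Prop}
\label{Prop:Step}
There is $\ell_0 = \ell_0(A,B)$ such that for $\ell_0 \leq \ell \leq 2n$ and
\[
M = \lfloor \ell^{\gamma/3} \rfloor, \qquad L = \left\lfloor (1 - \ell^{-\beta/4}) \, \ell / M \right\rfloor,
\]
\begin{enumerate}
\item[(a)] $G(\ell) \geq \frac{1}{2} 2^{LM}$ if $\ell \leq \ell_1^2$,
\item[(b)] $G(\ell) \geq \frac{1}{2} G(L)^M$ in all cases.
\end{enumerate}
\end{Prop}

\begin{proof}
Put $R = \lceil L^\gamma \rceil$, $m = \lfloor L^{1 - \beta/2} \rfloor$, and $q = d^2 - 1$. For large $\ell$, we have $L \geq \ell^{3/4}$ and $M \leq L^{\gamma/2}$, and $z^m$ has length at most $L$. A \emph{separator} is a word
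\[
\tau = s_0 z^m s_1 z^m \cdots z^m s_q, \qquad s_j \in \mc{T}_R.
\]
Let $\mc{E}$ be a non-empty set of words of length at most $L$, and consider
\[
w = u_1 \tau_1 u_2 \tau_2 \cdots \tau_{M-1} u_M, \qquad u_i \in \mc{E},
\]
where all the $u$'s and $s$'s are uniform and independent. Separators have length $O(L^{1 - \beta/2})$, so $w$ has length at most $\ell$. Write $\Delta(w)$ for the defect of its factorization into $u$'s, $s$'s, and copies of $z^m$. Each of the following has probability tending to $1$ as $\ell \to \infty$, uniformly in all other choices.
\begin{enumerate}
\item[(i)] $\norm{\Delta(w)}_1 \leq L^{1 - \beta} H$.
\item[(ii)] $\norm{\sum_i \bigl( \kappa(u_i) - \mf{E} \kappa(u_i) \bigr)}_1 \leq \frac{1}{4} \ell^{1 - \beta} H$.
\item[(iii)] For each separator, with prefixes $p_j = s_0 z^m \cdots z^m s_j$, the matrices $p_j X p_j^{-1}$, $0 \leq j < q$, span $\mk{sl}_d$.
\end{enumerate}
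Indeed, $\Delta(w)$ is a telescoping sum of $O(M)$ terms $\Delta(g, s, g')$, where $g$ is the part of $w$ before $s$, and $g'$ is the next factor. By Lemma~\ref{Lemma:Defect}, its expected norm is $O(L^{1 - \gamma/2} H)$. The sum in (ii) has standard deviation $O(\sqrt{M} L H_\nu)$ at each $(\nu, k)$, so its expected norm is $O(\ell^{1 - \gamma/6} H)$. Markov's inequality now gives (i) and (ii). For (iii), condition on $s_0, \ldots, s_{j-1}$. If $p_j X p_j^{-1}$ is in the span of its predecessors, then $\Ad(s_j)$ lies in a given proper subspace of $\End(\mk{sl}_d)$. By (P2), the total probability of such a failure is $O(M/R)$.

So we can fix separators satisfying (iii) for which at least half of the tuples $(u_1, \ldots, u_M)$ satisfy (i) and (ii). Call these tuples good. The profiles of the words built from two good tuples differ in norm by at most
\[
\tfrac{1}{2} \ell^{1 - \beta} H + 2 L^{1 - \beta} H \leq \ell^{1 - \beta} H.
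\]
It remains to check that their values are not proportional. For (a), let $\mc{E}$ consist of all words of length exactly $L$, and use (P1).

For (b), let $\mc{E}$ be a largest $L$-regular set. Suppose two different good tuples give proportional values, and let $i$ be the first index with $u_i \neq u_i'$. Then $f = u_i^{-1} u_i'$ is not a scalar, so $i < M$. Cancelling the common prefix,
\[
u_i \tau_i y = u_i' \tau_i (\zeta y'),
\]
where $y$ and $y'$ are the remaining parts of the words, and $\zeta^d = 1$. The factor $\zeta$ does not affect profiles. Let $p$ be one of the prefixes $p_j$ or $p_j z^m$ of $\tau_i$, $0 \leq j < q$, and cut the two sides after $u_i p$ and $u_i' p$. By (i), both of these factorizations have defect of norm at most $L^{1 - \beta} H$. By (i) and the regularity of $\mc{E}$,
\[
\kappa(u_i p) - \kappa(u_i' p) = \kappa(u_i) - \kappa(u_i') - \Delta(u_i, p) + \Delta(u_i', p)
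\]
has norm at most $3 L^{1 - \beta} H$. So by Lemma~\ref{Lemma:Rigid},
\[
h(p^{-1} f p) \leq C L^{1 - \beta} H.
\]
Since $m / L^{1 - \beta} \to \infty$, applying \eqref{Eq:Gap} to $g = p_j^{-1} f p_j$ shows that for large $\ell$,
\[
\tr(p_j X p_j^{-1} f) = 0, \qquad 0 \leq j < q.
\]
By (iii), $f$ is orthogonal to all traceless matrices. So it is a scalar, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Four}]
One direction is Lemma~\ref{Lemma:Identities}(a). For the other, adding scalars to $A$ and $B$ affects neither $N_n$ nor identities, so we may work in the setting of Section~\ref{Sec:Heights}. Let $\rho(\ell) = \ell^{-1} \log_2 G(\ell)$, and note that $0 \leq \rho \leq 2$. For large $\ell$, the numbers in Proposition~\ref{Prop:Step} satisfy $LM \geq (1 - 2 \ell^{-\beta/4}) \ell$ and $\sqrt{\ell} \leq L \leq \ell/2$. Its two parts then give
\[
\rho(\ell) \geq 1 - 3 \ell^{-\beta/4} \ \text{ if } \ell \leq \ell_1^2, \qquad \rho(\ell) \geq \rho(L) - 5 \ell^{-\beta/4}.
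\]
Take $\ell_1$ large. Starting from any $\ell \in [\ell_1, 2n]$, replace $\ell$ by $L$ until we reach the interval $[\ell_1, \ell_1^2]$. The errors are dominated by a geometric series, so
\[
\rho(\ell) \geq 1 - C \ell_1^{-\beta/4}.
\]

Now fix $0 < \eps < 1/2$, and choose $\ell_1$ so that $C \ell_1^{-\beta/4} \leq \eps^2/2$. Let $\ell = \lfloor 2 (1 - \eps) n \rfloor$. For all large $n$, the words of length at most $\ell$ take at least $2^{\ell - \eps^2 n}$ values, for the algebraic matrices and hence for the original ones. By Hoeffding's inequality, at most $2^{\ell + 2} e^{-\eps^2 n}$ of these words contain some letter more than $n$ times. Discarding them and applying Lemma~\ref{Lemma:Pad},
\[
\liminf_{n \to \infty} N_n^{1/n} \geq 2^{2 - 2 \eps - \eps^2}.
\]
Since $\eps$ is arbitrary and $N_n \leq 4^n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Explicit}]
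The second statement follows from Theorem~\ref{Thm:Four} and Lemma~\ref{Lemma:Identities}(c). If $2 \times 2$ matrices have no common eigenvector, $\mk{g}$ is not solvable, and so contains $\mk{sl}_2$. This gives the first statement. Finally, $\mk{g} \supseteq \mk{sl}_d$ is an open rank condition, which can be met since $\mk{sl}_d$ has two generators. The other condition fails exactly when an eigenline of one matrix lies in an invariant hyperplane of the other. This defines a proper closed set, since lines and hyperplanes form projective varieties.
\end{proof}

For the remaining case of Theorem~\ref{Thm:Dichotomy} we quote the main result of \cite{Br-Tits}.

\begin{Thm*}[Uniform Tits alternative]
There is $m = m(d)$ such that, whenever a finite symmetric set $S \subset GL_d(\mf{C})$ containing $I$ generates a group which is not virtually solvable, $S^m$ contains two free generators of a free group.
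\end{Thm*}

\begin{proof}[Proof of Theorem~\ref{Thm:Dichotomy}]
By Propositions~\ref{Prop:Nilpotent} and \ref{Prop:Solvable}, we may assume that $\mk{g}$ is not solvable. Then for large $n$, the matrices $a^J$ and $b^J$ are not simultaneously triangularizable, so $\Gamma = \langle a, b \rangle$ is not virtually solvable. Take two free generators of length at most $m(d)$ in $a^{\pm 1}, b^{\pm 1}$. Since the free group is not amenable, every unit vector in $\ell^2(\Gamma)$ is moved at least an absolute distance by one of them. So it is moved at least $c$ by $a$ or $b$. By the parallelogram law, the operator $\frac{1}{3}(1 + a + b)$ on $\ell^2(\Gamma)$ has norm at most $e^{-c}$.

Apply its $n$'th power to the point mass at the identity. We get a probability vector of $\ell^2$ norm at most $e^{-cn}$, supported on the values of words of length at most $n$. By the Cauchy-Schwarz inequality there are at least $e^{2cn}$ such values, and Lemma~\ref{Lemma:Pad} finishes the proof.
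\end{proof}

\section{The role of the hypotheses.}

A small change in the example from \cite{AP} shows that the absence of identities is not enough by itself.

\begin{Example}
Let $A = E_{12}$ and $B = 2 \pi i k E_{11}$ in $M_2(\mf{C})$, for an integer $k \geq 2$. If the $j$'th $A$ in $w \in \mc{W}_n$ is preceded by $y_j$ letters $B$, then
\[
F(w) = \begin{pmatrix} 1 & \frac{1}{n} \sum_{j=1}^n e^{2 \pi i k y_j/n} \\ 0 & 1 \end{pmatrix}.
\]
For a prime $n > k$, the sum determines the multiset of the $y_j$ modulo $n$, so $N_n = \binom{2n-1}{n}$. By Lemma~\ref{Lemma:Identities}(a), the pair satisfies no identity. But if $k$ divides $n$, only $n/k$ different roots of unity appear, and $N_n \leq \binom{n + n/k}{n}$. So $N_n^{1/n}$ does not converge. Letting $k$ grow, we also see that the constant in Theorem~\ref{Thm:Dichotomy}(b) cannot depend on $d$ alone. Here every group $\langle a, b \rangle$ is virtually abelian, and the exponential lower bound comes from Proposition~\ref{Prop:Roots}.
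\end{Example}

\begin{Example}
Under the hypotheses of Corollary~\ref{Cor:Explicit}, products can still coincide for infinitely many $n$. For $A = 2 E_{12}$ and $B = -4 E_{21}$,
\[
\left( e^{A/2} e^{B/2} \right)^2 = \left( e^{B/2} e^{A/2} \right)^2 = -I,
\]
so $N_n < \binom{2n}{n}$ for every even $n$.
\end{Example}

\begin{Remark}
Identities do occur for non-nilpotent $\mk{g}$: for $A = E_{11}$ and $B = E_{12} - E_{11}$, the words $ABBA$ and $BAAB$ form one. We do not know whether they can occur for non-solvable $\mk{g}$ when $d \geq 3$, or whether $N_n / \binom{2n}{n} \to 1$ in Corollary~\ref{Cor:Explicit}.
\end{Remark}

\end{document}
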